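# ON THE ACCURACY OF INFERENCE ON HEAVY TAILS UNDER TOTAL POSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for tail index estimators usually rest on a numerical bound for the distance from a Pareto tail. This paper replaces that bound with a shape constraint: the density of $\log X$ is totally positive of order $k$. The Pareto, Fréchet, Burr and absolute Student laws obey it for all $k$. For $k\ge3$ we construct confidence sets for the tail index, the tail constant and extreme quantiles. They are valid over the whole class in finite samples, and they shrink at a polynomial rate at every member that has a tail constant. For $k=2$ this is impossible. Two-point lower bounds show that the rates are optimal if $k$ is finite and the density has a differentiable tail expansion with $k-1$ distinct powers. For $k=\infty$ the rate is $n^{-1/2+\varepsilon}$ at every member with a tail constant.

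**Key words.** heavy-tailed distribution, total positivity, lower bounds, confidence sets

## 1. Introduction

Insurance claims, price changes and network loads are commonly modelled by laws whose tails decay like a power. Following Novak [14], let $\mathcal H$ be the class of distributions of positive random variables $X$ such that

$$\mathbf P(X\ge x)=L(x)x^{-\alpha},\tag{1}$$

where $L$ is slowly varying and $\alpha>0$ is the *tail index*. If $L(x)\to c\in(0;\infty)$, then $c$ is the *tail constant*. The subclass $\mathcal H(b)$ is defined by $L(x)=c\,(1+O(x^{-b\alpha}))$. Throughout, we observe $n$ independent copies of $X$ and write

$$r=b/(1+2b).$$

Hall and Welsh [7] identified $n^{-r}$ as the best rate for the tail index when the remainder is uniformly bounded. Drees [5] obtained asymptotic minimax bounds. Novak [14] used pairs of close distributions to bound from below the mean squared error (MSE) for the tail index, the tail constant and extreme quantiles. He pointed out that $\mathcal H$ is too large for inference and that even $\mathcal H(b)$ admits no uniform bound. He singled out $n^{-1/3}$ and $n^{-2/5}$, the rates for the Fréchet and Cauchy laws, as typical.

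The obstacle is that any Pareto tail can be attached to a distribution beyond the range of the data. Uniform guarantees have therefore relied on quantitative control of the remainder in that range. Sasaki and Wang [15] derive uniform confidence intervals from a bound on the remainder, and [8] treats a second-order bias term with unknown exponent.

Carpentier and Kim showed that not knowing $b$ costs a factor $(\log\log n)^r$ [4], and that uniform confidence intervals adapt to $b$ only under further restrictions [3]. See [2], [12] for adaptive versions of Hill's estimator. Bias correction [6] can improve the rate, at the price of assuming a longer expansion of $L$.

This paper shows that a qualitative assumption can do the same work. For $2\le k\le\infty$, let $\mathcal T_k$ be the class of distributions for which $\log X$ has a density $f$ satisfying

$$\det\,[f(x_i-y_j)]_{i,j=1}^{l}\ge0\qquad(x_1<\dots<x_l,\quad y_1<\dots<y_l)\tag{2}$$

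for every integer $l\le k$. Such an $f$ is a *Pólya frequency function* of order $k$ [9], [16]. For $k=2$, condition (2) means that $f$ is log-concave.

The definition contains no constants and does not say that the tail is heavy. Each $\mathcal T_k$ is closed under scaling, nonzero powers and products of independent variables. The class $\mathcal T_\infty$ contains the uniform law on $(0;1)$ and the gamma and lognormal laws. Hence it contains the Pareto, Fréchet, Burr, inverse gamma, Fisher and Weibull laws, and the absolute values of Cauchy and Student variables.

We prove that three is the first order at which two-sided inference on the tail index becomes possible. On $\mathcal T_3$, the rate $n^{-r}$ is attained at every member of $\mathcal H(b)$. This requires no knowledge of $b$, costs no logarithmic factor, and holds for confidence sets that are valid over all of $\mathcal T_3$. At laws with a sufficiently long differentiable expansion, each further order removes exactly one more term of the bias. At the Fréchet law, for example, the optimal rate within $\mathcal T_k$ is $n^{-(k-2)/(2k-3)}$.

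Shape constraints have been used for tails before. Müller and Rufibach [13] use log-concavity to smooth estimators for light tails. Lam and Mottet [10] derive worst-case bounds from convexity. The link between an increasing hazard rate of $\log X$ and the moments of $X$, which bounds $\alpha$ from one side, appears in [11].

The results are stated in section 2 and proved in section 3.

## 2. Lower and upper bounds

For a distribution $F$, put $S_F(u)=\mathbf P_F(\log X\ge u)$. Let $x_F(p)$ be the upper quantile of level $p$. As in [14], the Hellinger distance is given by $d_{\rm H}^2=1-\int\sqrt{f_0f_1}$.

If $F\in\mathcal T_2$, the hazard rate of $\log X$ increases to a limit $\alpha_F\in(0;\infty]$. The limit is finite exactly when $F\in\mathcal H$, and it is then the tail index. In that case $e^{\alpha_Fu}S_F(u)$ is nondecreasing. Its limit, if finite, is the tail constant $c_F$.

**THEOREM 1.** *For $F\in\mathcal T_3\cap\mathcal H$ the following are equivalent:*

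(i) *$F$ has a tail constant;*

(ii) *$F\in\mathcal H(b)$ for some $b>0$;*

(iii) *$\alpha_G\to\alpha_F$ whenever $G\in\mathcal T_3$ and $G\to F$ weakly.*

*If these conditions fail, every total variation neighbourhood of $F$ contains members of $\mathcal T_3\cap\mathcal H$ with arbitrarily large tail index. With $\mathcal T_2$ in place of $\mathcal T_3$, the last conclusion holds at every $F\in\mathcal T_2\cap\mathcal H$.*

In the last two situations, an upper confidence limit of level $1-\gamma$ over the class is infinite with $\mathbf P_F$-probability at least $1-\gamma$. Thus $\mathcal T_2$ is still too large. Within $\mathcal T_3$, two-sided inference can succeed only on the classes $\mathcal H(b)$.

To describe the rates we need longer expansions. We write $F\in\mathcal H_m(b)$ if

$$S_F(u)=M(u)+O(e^{-(1+b)\alpha u}),\qquad M(u)=ce^{-\alpha u}+\sum_{j=2}^J\pi_j(u)e^{-\alpha_ju},\tag{3}$$

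as $u\to\infty$. Here $c>0$, $0<\alpha<\alpha_2<\dots<\alpha_J<(1+b)\alpha$, the $\pi_j$ are nonzero polynomials, and $m=1+\sum_{j\ge2}(1+\deg\pi_j)$. In particular, $\mathcal H_1(b)=\mathcal H(b)$.

For a polynomial $q(z)=\sum_jq_jz^j$ and a function $S$, put

$$qS(u)=\sum_jq_jS(u-j),\qquad \|q\|=\sum_j|q_j|.$$

Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\widehat S$ and $\widetilde S$ be the corresponding empirical versions of $S_F$. For $m\ge1$, let $(\widehat t_m,\widehat q_m)$ be a measurable minimizer of

$$R(t,q)=\frac{\max_{0\le i\le m}|q\widehat S(t+i)|}{\widehat S(t)}+\frac{\|q\|}{\sqrt{n\widehat S(t)}}\tag{4}$$

over integers $t\ge\sqrt{\log n}$ with $\widehat S(t)>0$ and real monic polynomials $q$ of degree $m$. If there is no such $t$, take $(0,z^m)$. This is Prony's method of fitting exponentials, with a data-driven threshold.

Fix $\gamma\in(0;1)$. Put $u_0=-\infty$, $u_m=\widehat t_m-m$ for $m\ge1$, and $\lambda_m^2=4(m+1)(m+2)/\gamma$. Define

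$$\mathcal C_n=\Big\{G\in\mathcal T_k:\ \sup_{u\ge u_m}|\widetilde S(u)-S_G(u)|\le\lambda_m\sqrt{S_G(u_m)/n_2}\ \text{ for all integers } 0\le m\le k-2\Big\}.\tag{5}$$

The ranges of $\alpha_G$, $c_G$ and $x_G(p)$ over $\mathcal C_n$ are simultaneous confidence sets. We measure errors by

$$\Delta_1=|\alpha_G-\alpha_F|,\qquad \Delta_2=\frac{|\log(c_G/c_F)|}{\log n},\qquad \Delta_3(p)=\frac{|\log(x_G(p)/x_F(p))|}{\log(1/p)},\tag{6}$$

with $\Delta_2=\infty$ if $G$ has no tail constant.

**THEOREM 2.** *Let $3\le k\le\infty$. For all $n\ge2$ and all $F\in\mathcal T_k$,*

$$\mathbf P_F(F\in\mathcal C_n)\ge1-\gamma.\tag{7}$$

*If $F\in\mathcal T_k\cap\mathcal H_m(b)$ for some $m\le k-2$ and $b>0$, then under $\mathbf P_F$*

$$\sup_{G\in\mathcal C_n}\Big(\Delta_1+\Delta_2+\sup_{0<p\le1/n}\Delta_3(p)\Big)=O_{\mathbf P}(n^{-r}).\tag{8}$$

*If $k=\infty$ and $F\in\mathcal T_\infty$ has a tail constant, the left-hand side of (8) is $O_{\mathbf P}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

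By Theorem 1, bound (8) applies with $m=1$ and some $b>0$ to every $F\in\mathcal T_k$ with a tail constant. Expansion (3) affects only the size of $\mathcal C_n$, not its coverage.

Since (7) includes light-tailed laws, we also obtain a test for the presence of a power tail. Reject the hypothesis $\alpha_F=\infty$ if $\mathcal C_n\subset\mathcal H$. This test has level $\gamma$ over $\mathcal T_k$ and is consistent against every member with a tail constant.

For point estimation, let $\widehat\alpha_{n,m}$ be the logarithm of the least modulus of a root of $\widehat q_m$, truncated to $[0;n]$.

**THEOREM 3.** *If $F\in\mathcal T_{m+2}\cap\mathcal H_m(b)$, then*

$$\sup\Big\{\mathbf E_G^{1/2}\big(\widehat\alpha_{n,m}/\alpha_G-1\big)^2:\ G\in\mathcal T_{m+2},\ d_{\rm H}^2(G;F)\le1/n\Big\}=O(n^{-r}).\tag{9}$$

The next theorem shows that these rates cannot be improved.

**THEOREM 4.** *Let $3\le k<\infty$ and $F\in\mathcal T_k$. Suppose that the density $f$ of $\log X$ is $2k-5$ times continuously differentiable for large $u$, and that*

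$$f^{(i)}(u)=\sum_{j=1}^{k-1}d_j(-\alpha_j)^ie^{-\alpha_ju}+o(e^{-\alpha_{k-1}u})\qquad(0\le i\le2k-5),\tag{10}$$

*where $0<\alpha_1<\dots<\alpha_{k-1}$ and all $d_j\ne0$. Put $b=\alpha_{k-1}/\alpha_1-1$. For every $\kappa\in(0;1]$ there are $c_*>0$ and, for all large $n$, laws $G_n\in\mathcal T_k$ with a tail constant such that $d_{\rm H}^2(G_n;F)\le\kappa/n$ and, for $G=G_n$,*

$$\min\Big\{\Delta_1,\ \Delta_2,\ \inf_{0<p\le1/n}\Delta_3(p)\Big\}\ge c_*n^{-r}.\tag{11}$$

Lemma 1 of [14] states that for any real functional $\theta$, any estimator $\widehat\theta_n$ and any two laws $F_0,F_1$,

$$\max_{i\in\{0;1\}}\mathbf E_{F_i}^{1/2}(\widehat\theta_n-\theta_{F_i})^2\ge\tfrac12|\theta_{F_1}-\theta_{F_0}|\,(1-d_{\rm H}^2)^n.\tag{12}$$

So (11) gives lower bounds of orders $n^{-r}$, $n^{-r}\log n$ and $n^{-r}\log(1/p)$ for the root MSE of estimators of $\alpha$, $\log c$ and $\log x(p)$.

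Moreover, any confidence interval of level $1-\gamma$ over $\mathcal T_k$ covers the values at both $F$ and $G_n$ with $\mathbf P_F$-probability at least $1-2\gamma-\sqrt{2\kappa}$. Condition (10) implies $F\in\mathcal H_{k-2}(b)$. Hence, under (10), the rate in (9) with $m=k-2$ is optimal, and so are all three rates in (8) when $\gamma<1/2$.

Some values of the optimal exponent $r$ follow.

| Law | $k=3$ | $k=4$ | $k=5$ | general $k$ |
|---|---|---|---|---|
| Fréchet | 1/3 | 2/5 | 3/7 | $(k-2)/(2k-3)$ |
| absolute Cauchy | 2/5 | 4/9 | 6/13 | $(2k-4)/(4k-7)$ |
| absolute Student, 4 degrees of freedom | 1/4 | 1/3 | 3/8 | $(k-2)/(2k-2)$ |

The typical rates of [14] appear in the first column.

The constants above depend on $F$. For $k=\infty$ there is also a uniform result, which needs no tail constant. Fix $0<\alpha_-<\alpha_+<\infty$ and $V\ge1$. Let $\mathcal T(V)$ consist of all $F\in\mathcal T_\infty$ with $\alpha_F\in[\alpha_-;\alpha_+]$ and $\alpha_F^2\operatorname{Var}_F\log X\le V$.

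**THEOREM 5.** *Put $\mu=\lfloor V\rfloor$. For every $\varepsilon>0$ there are positive constants $c_*,C$ such that for all large $n$*

$$c_*n^{-1/\mu}\le\inf_{\widehat\alpha_n}\ \sup_{F\in\mathcal T(V)}\mathbf E_F\big(\widehat\alpha_n/\alpha_F-1\big)^2\le Cn^{-1/\mu+\varepsilon}.\tag{13}$$

Total positivity is a real restriction. It forces $L$ to be nondecreasing, and it need not survive shifts or mixing. We do not optimize the constants, and we do not study the computation of the ranges over $\mathcal C_n$.

## 3. Proofs

The main tools are an extrapolation inequality (Lemma 1) and a way of attaching a new tail without losing total positivity (Lemma 5). The letter $C$ denotes constants that may change from line to line and, except in the proof of Theorem 5, may depend on $F$.

We use the following classical facts. For a square matrix $N$, rows $a<a'$ and columns $e<e'$, the Desnanot–Jacobi identity reads

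$$\det N\,\det N^{aa'}_{ee'}=\det N^a_e\,\det N^{a'}_{e'}-\det N^a_{e'}\,\det N^{a'}_e,\tag{14}$$

where the indices mark deleted rows and columns. For a smooth function $g$, put $\tau_0=1$ and $\tau_l[g]=\det[(-1)^jg^{(i+j)}]_{i,j=0}^{l-1}$. Then (14) gives

$$\tau_{l+1}\tau_{l-1}=(\tau_l')^2-\tau_l\tau_l''.\tag{15}$$

*Wronskian criterion* [9, Chap. 2]. If $g$ is smooth and $\tau_1[g],\dots,\tau_k[g]$ are positive on $(-\infty;T)$, then all determinants (2) for $g$ of order at most $k$ with arguments below $T$ are positive.

*Schoenberg's theorem* [16]. A nondegenerate law $F$ belongs to $\mathcal T_\infty$ if and only if

$$\log X\overset{d}{=}a_0+\sigma Z+\sum_{j\ge1}a_j(E_j-1),\qquad\sum a_j^2<\infty,\tag{16}$$

with real coefficients, a standard normal $Z$ and standard exponentials $E_j$, all independent. If $F\in\mathcal H$, then $1/\alpha_F=\max_{j\ge1}a_j$.

*Smoothing.* Let $F\in\mathcal T_k$, and let $f_\varepsilon$ be the density of $\log X+\varepsilon Z$. Then

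$$\tau_l[f_\varepsilon]>0\qquad(l\le k).\tag{17}$$

To see this, split the normal term into two independent parts. The continuous Cauchy–Binet formula [9, Chap. 1] expresses $\tau_l[f_\varepsilon]$ as an integral of the determinants (2) against two positive Gaussian Vandermonde factors. The determinant (2) is positive on an open set: take each $x_i-y_i$ inside the support of $f$ and the $y_i$ far apart. This proves (17).

The survival function of $f_\varepsilon$ satisfies $S_\varepsilon(x-y)=\int\mathbf 1\{x\le v\}f_\varepsilon(v-y)\,dv$. The Wronskian criterion and the Cauchy–Binet formula show that its minors of order at most $k$ are positive. Letting $\varepsilon\to0$, those of $S_F(x-y)$ are nonnegative.

**LEMMA 1.** *Let $F\in\mathcal T_{m+2}$, $S=S_F$ and $A(t)=[S(t+i-j)]_{i,j=0}^m$. There is an integer $t_0$ for which $A(t_0)$ is invertible. For any such $t_0$, let $B$ be the sum of the moduli of the entries of $A(t_0)^{-1}$. Then for every integer $t\ge t_0$, real $\ell>m$ and polynomial $q$ of degree at most $m$,*

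$$|qS(t+\ell)|\le B\,S(t_0+\ell-m)\max_{0\le i\le m}|qS(t+i)|.\tag{18}$$

Thus a linear recurrence that nearly holds on a short window nearly holds on the whole tail beyond it.

*Proof of Lemma 1.* Put $D_0=1$ and $D_l(t)=\det[S(t+i-j)]_{i,j=0}^{l-1}$. By (14),

$$D_{l+1}(t)D_{l-1}(t)=D_l(t)^2-D_l(t-1)D_l(t+1).$$

Suppose that $D_{l+1}$ vanishes on $\mathbb Z$ while $D_l$ does not, where $l\ge1$. Then $D_l$ is a nonzero geometric sequence on $\mathbb Z$. This is impossible, because $D_l$ is bounded and tends to $0$ at $+\infty$. Since $D_1=S$, induction gives the existence of $t_0$.

By smoothing and continuity, it suffices to prove (18) when all minors of $S(x-y)$ of order at most $m+2$ are positive. Consider the matrix $[S(t+x-j)]$ with rows $x\in\{0,\dots,m,\ell\}$ and columns $j=0,\dots,m$. Let $\Gamma_x(t)>0$ be its minor without row $x$. By Cramer's rule, row $\ell$ is a combination of the rows $i=0,\dots,m$ with coefficients $\pm\Gamma_i(t)/\Gamma_\ell(t)$. Therefore

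$$|qS(t+\ell)|\le\sum_{i=0}^m\frac{\Gamma_i(t)}{\Gamma_\ell(t)}\,|qS(t+i)|.$$

Add the column $j=-1$ to obtain a square matrix $N$. Deleting its first column gives the original matrix at $t$. Deleting its last column gives the same matrix at $t+1$. Identity (14) for these columns and the rows $i,\ell$ yields

$$\Gamma_i(t)\Gamma_\ell(t+1)-\Gamma_i(t+1)\Gamma_\ell(t)\ge0.$$

So each ratio $\Gamma_i(t)/\Gamma_\ell(t)$ is nonincreasing along the integers. At $t_0$ the coefficient vector is row $\ell$ multiplied by $A(t_0)^{-1}$. The moduli of its entries sum to at most $B\,S(t_0+\ell-m)$. This gives (18). □

**LEMMA 2.** *Let $F\in\mathcal T_3$ have a tail constant. There are $\beta>0$ and $C$ such that every $G\in\mathcal T_3$ with $\sup|S_G-S_F|$ small enough has a finite tail index and a tail constant, and*

$$0\le c_G-e^{\alpha_Gu}S_G(u)\le Ce^{-\beta u}\qquad(u\ge0).\tag{19}$$

*Moreover, $\alpha_G\to\alpha_F$ and $c_G\to c_F$ as $G\to F$ weakly in $\mathcal T_3$.*

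The differencing used below is a finite-order version of the removal of a pole in [1].

*Proof of Lemma 2.* For $G\in\mathcal T_3$ and $z>1$, put $v_z(t)=zS_G(t)-S_G(t-1)$. We claim that

$$v_z(t)^2\ge v_z(t-1)v_z(t+1)\qquad(t\in\mathbb Z,\ \log z\le\alpha_G).\tag{20}$$

Let $\rho_x=(S_G(x),S_G(x-1),S_G(x-2))$. Then $\det(\rho_t,\rho_{t+1},\rho_x)\ge0$ for every integer $x$, because a cyclic permutation of three rows is even. If $\log z<\alpha_G$, the series $\sum_xz^x\rho_x$ converges to a positive multiple of $(1,z,z^2)$. Hence $\det(\rho_t,\rho_{t+1},(1,z,z^2))\ge0$. Column operations turn this into (20). The case $\log z=\alpha_G$ follows by continuity.

Now let $z=e^{\alpha_F}$, $L_t=z^tS_F(t)$ and $e_t=L_t-L_{t-1}\ge0$. The sequence $L_t$ increases from $0$ at $-\infty$ to $c_F$ at $+\infty$. So $e_{t_1+1}<e_{t_1}$ for some integer $t_1$.

For $\zeta=z(1+\varepsilon)$ and the law $F$, we have $z^{t-1}v_\zeta(t)=e_t+\varepsilon L_t$. This sequence is positive and has a positive limit. For small $\varepsilon>0$ it decreases at $t_1$, so it is not log-concave. Thus the inequality in (20) fails strictly for $\zeta$ at some $t$.

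The failure persists for $G$ near $F$, which forces $\alpha_G<\log\zeta$. On the other hand, $e^{\alpha_G}\ge S_G(t-1)/S_G(t)$ for every $t$. It follows that $\alpha_G\to\alpha_F$.

Define $e_t^G$ in the same way, using $z=e^{\alpha_G}$. There is $\vartheta\in(0;1)$ such that $e^G_{t_1+1}<\vartheta e^G_{t_1}$ for all $G$ near $F$. By (20), $(e_t^G)^2\ge e^G_{t-1}e^G_{t+1}$. If some $e_t^G$ vanishes, all later terms vanish, since the hazard rate has reached its limit. Hence $e^G_{t+1}\le\vartheta e^G_t$ for all $t\ge t_1$.

Summation gives (19) at integers, and monotonicity gives it for all $u\ge0$. Finally, (19) and $\alpha_G\to\alpha_F$ imply $c_G\to c_F$. □

*Proof of Theorem 1.* Lemma 2 shows that (i) implies (ii) and (iii). Clearly (ii) implies (i).

Suppose that (i) fails, so that $e^{\alpha u}S_F(u)\to\infty$, where $\alpha=\alpha_F$. Smoothing preserves this property and the value of $\alpha$, and it changes $F$ little in total variation. So assume that $f$ is smooth and $\tau_1,\tau_2,\tau_3>0$.

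The function $\lambda=-f'/f$ increases strictly to $\alpha$. Write $\lambda'=w(\lambda)$ and $\phi(\lambda)=w(\lambda)-\lambda^2$. Then $\tau_2=f^2w$ and $(\log\tau_2)'=\phi'(\lambda)$. By (15), the condition $\tau_3>0$ means $\phi''<0$ (cf. [17]).

Concavity shows that $w$ and $w'$ have limits at $\alpha$, the latter possibly infinite. We have $w(\alpha-)=0$, since $\lambda$ never reaches $\alpha$. Also $w'(\alpha-)=0$: otherwise $\alpha-\lambda(u)$ would decay exponentially, and $F$ would have a tail constant.

Fix a large $t$, and let $\phi_0$ be the tangent to $\phi$ at $\lambda(t)$. Then $\phi_0(s)+s^2\ge w(s)>0$ for $\lambda(t)\le s<\alpha$. By strict concavity, $\phi_0(s)+s^2>(s-\alpha)^2$ for $s\ge\alpha$.

Given any $K>\alpha$, continue $\phi$ smoothly beyond $\lambda(t)$ with negative second derivative. Keep the continuation $\widetilde\phi$ so close to $\phi_0$ that $\widetilde w(s)=\widetilde\phi(s)+s^2$ is positive up to $K$. Then bend it down so that $\widetilde w$ has a first zero $\alpha'>K$.

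Continue $\lambda$ beyond $t$ by solving $\lambda'=\widetilde w(\lambda)$, and continue $f$ accordingly. By the Wronskian criterion, the normalized result belongs to $\mathcal T_3$, and its tail index is $\alpha'$. Before normalization its mass beyond $t$ is at most $f(t)/\lambda(t)$, which tends to $0$. This proves the assertion about neighbourhoods, and it shows that (iii) fails.

For $\mathcal T_2$, multiply $f$ by $e^{-K(u-t)_+}$, normalize, and let $t\to\infty$. □

In Lemmas 3 and 4 we fix $F\in\mathcal T_{m+2}\cap\mathcal H_m(b)$ and write $S=S_F$, $\alpha=\alpha_F$. In the notation of (3), put

$$q^*(z)=(z-e^\alpha)\prod_{j\ge2}(z-e^{\alpha_j})^{1+\deg\pi_j}.$$

This is the monic polynomial of least degree for which $q^*M$ vanishes on $\mathbb Z$. Any real monic $q$ of degree $m$ near $q^*$ has a simple real root $z_q$ near $e^\alpha$. Its other roots lie outside a fixed larger circle.

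**LEMMA 3.** *There are $\varepsilon>0$ and $C$ with the following property. Let $G\in\mathcal T_{m+2}$, let $t\ge1/\varepsilon$ be an integer, let $0<\delta\le\varepsilon$, and let $q$ be real and monic of degree $m$. Suppose that $\sup|S_G-S|\le\varepsilon$, $\|q-q^*\|\le\varepsilon$, and*

$$\max_{0\le i\le m}|qS(t+i)|\le\delta S(t),\qquad\sup_{u\ge t-m}|S_G(u)-S(u)|\le\delta S(t).\tag{21}$$

*Then*

$$|\log z_q-\alpha|+|\alpha_G-\alpha|\le C\delta,\qquad|\log(c_G/c_F)|\le C\delta\,(t+\log(1/\delta)),\tag{22}$$

$$|\log(S_G(t+\ell)/S(t+\ell))|\le C\delta(1+\ell)\qquad(\ell\ge0).\tag{23}$$

*Proof of Lemma 3.* Let $H$ be $F$ or $G$, and choose $t_0$ for $F$ as in Lemma 1. For small $\varepsilon$, the same $t_0$ serves for $H$, with $B$ bounded. By Lemma 2, $S_H(u)\le Ce^{-\alpha_Hu}$ for all $u$, and $S_H(u)\asymp e^{-\alpha_Hu}$ uniformly for $u\ge t$. Hence (18) and (21) give

$$|qS_H(t+\ell)|\le C\delta S(t)e^{-\alpha_H\ell}\le C\delta S_H(t+\ell)\qquad(\ell>m).\tag{24}$$

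Divide by $S_H(t+\ell)$ and let $\ell\to\infty$. We get $|q(e^{\alpha_H})|\le C\delta$. By Lemma 2, $e^{\alpha_H}$ lies in a small interval around $e^\alpha$, on which $|q'|$ is bounded away from zero. So $|e^{\alpha_H}-z_q|\le C\delta$. This proves the first part of (22).

Put $\alpha'=\min\{\alpha,\alpha_G,\log z_q\}$ and $Y(u)=(S_G(u)-S(u))\mathbf 1\{u>t\}$. By (21) and (24),

$$|qY(t+\ell)|\le C\delta S(t)e^{-\alpha'\ell}\qquad(\ell>0).$$

Write $1/q(z)=\sum_{j\ge0}g_jz^j$. The location of the roots gives $|g_j|\le Cz_q^{-j}$. We have $Y(u)=\sum_jg_j\,qY(u-j)$, where only the terms with $u-j>t$ contribute. Therefore

$$|Y(t+\ell)|\le C\delta(1+\ell)S(t)e^{-\alpha'\ell}\le C\delta(1+\ell)e^{C\delta\ell}S(t+\ell).$$

This proves (23) when $\delta(1+\ell)$ is below a small constant. For all other $\ell$, Lemma 2 bounds the left-hand side of (23) by $C+|\alpha_G-\alpha|\ell$, which is at most $C\delta(1+\ell)$.

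Finally, take $u=t+\beta^{-1}\log(1/\delta)$. By (19), $\log c_H=\log S_H(u)+\alpha_Hu+O(\delta)$. Together with (23), this gives the second part of (22). □

**LEMMA 4.** *Let the sample come from any law $G$ with $d_{\rm H}^2(G;F)\le1/n$. There are constants $K,\varkappa>0$ and a random variable $\Xi\ge2$, each moment of which is bounded uniformly in $n$ and $G$, with the following property. Put $\delta=n^{-r}\Xi^K$, $\widehat t=\widehat t_m$ and $\widehat q=\widehat q_m$. Uniformly on $\{\Xi\le n^\varkappa\}$, we have $\delta\to0$, $\widehat t\to\infty$, $\widehat q\to q^*$ and, for large $n$,*

$$(nS(\widehat t\,))^{-1/2}\le\delta,\qquad\max_{0\le i\le m}|\widehat qS(\widehat t+i)|\le\delta S(\widehat t\,).\tag{25}$$

*Proof of Lemma 4.* Put $\psi=n^{-r}$, $\eta(t)=(nS(t))^{-1/2}$ and $t^*=\lceil\log n/((1+2b)\alpha)\rceil$. Then $e^{-b\alpha t^*}\asymp\psi$, and $\eta(t)\asymp\psi e^{\alpha(t-t^*)/2}$ for $t\ge0$. Define

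$$\Xi=2+\sup_{t\in\mathbb Z}\frac{\sqrt n\,\big|\widehat S(t)^{1/2}-S(t)^{1/2}\big|}{1+|t-t^*|}.$$

For a binomial variable $N$, each moment of $|\sqrt N-\sqrt{\mathbf EN}|$ has a universal bound. Also $|S_G^{1/2}-S^{1/2}|\le\sqrt{2/n}$. Bounding the $p$th power of the supremum by a sum, for $p\ge2$, proves the moment claim.

We now work on $\{\Xi\le n^\varkappa\}$. The constant $K$ may increase from line to line, independently of $\varkappa$, which is chosen small at the end.

Near $t^*$ the relative error of $\widehat S$ is $O(\psi\Xi)$. Since $q^*M=0$,

$$R(\widehat t,\widehat q)\le R(t^*,q^*)\le C_1\psi\Xi.\tag{26}$$

In particular, $n\widehat S(\widehat t\,)\ge(C_1\psi\Xi)^{-2}$. Put $t'=t^*+\lceil K_1\log\Xi\rceil$, with the constant $K_1$ so large that $nS(t')<\frac12(C_1\psi\Xi)^{-2}$. For integers $0\le t\le t'+m$, the definition of $\Xi$ gives

$$\eta(t)+|\widehat S(t)/S(t)-1|\le\psi\Xi^K=o(1).\tag{27}$$

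Thus $\widehat S(t')<\widehat S(\widehat t\,)$, and so $\widehat t<t'$. This proves the first bound in (25). From (26) and (27),

$$\max_{0\le i\le m}|\widehat qS(\widehat t+i)|\le\psi\Xi^K\|\widehat q\|\,S(\widehat t\,).\tag{28}$$

Choose $\omega<(1+b)\alpha$ larger than all exponents in $M$. The map $h\mapsto hM$ is injective on polynomials of degree less than $m$. It takes values in the $m$-dimensional space of sequences annihilated by $q^*$. On that space the backward shift has spectral radius below $e^\omega$. Hence

$$\|h\|\le Ce^{\omega t}\max_{0\le i<m}|hM(t+i)|\qquad(t=0,1,\dots).$$

Apply this to $h=\widehat q-q^*$, using (3) and (28):

$$\|\widehat q-q^*\|\le C\|\widehat q\|\Big(\psi\Xi^Ke^{(\omega-\alpha)\widehat t}+e^{-((1+b)\alpha-\omega)\widehat t}\Big).$$

Since $\widehat t<t'$, the first term in brackets is at most a fixed power of $\Xi$ times a negative power of $n$. It tends to $0$ if $\varkappa$ is small. The second tends to $0$ because $\widehat t\ge\sqrt{\log n}$. So $\widehat q\to q^*$, and (28) yields the second bound in (25). □

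*Proof of Theorem 2.* Let $U_N$ be the empirical distribution function of $N$ uniform variables. The process $(U_N(v)-v)/(1-v)$ is a martingale. Doob's inequality, together with symmetry when $p>1/2$, gives

$$\mathbf P\Big(\sup_{v\le p}|U_N(v)-v|>\lambda\sqrt{p/N}\Big)\le4/\lambda^2\qquad(0\le p\le1).\tag{29}$$

Condition on the first part of the sample and apply (29) at each threshold. Since $\sum_{m\ge0}4/\lambda_m^2=\gamma$, we obtain (7).

Now let $F\in\mathcal T_k\cap\mathcal H_m(b)$ and $G\in\mathcal C_n$. The band at $u_0$ gives $\sup|S_G-S|=O_{\mathbf P}(n^{-1/2})$, uniformly in $G$. By (5) and (29), there is $W=O_{\mathbf P}(1)$, not depending on $G$, such that

$$\sup_{u\ge u_m}|S_G(u)-S(u)|\le Wn^{-1/2}\big(S(u_m)^{1/2}+S_G(u_m)^{1/2}\big).$$

Taking $u=u_m$ shows that $S_G(u_m)^{1/2}\le S(u_m)^{1/2}+Wn^{-1/2}$. By (25), the supremum is therefore $O_{\mathbf P}(n^{-r})\,S(\widehat t\,)$.

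So, with probability tending to one, Lemma 3 applies to all $G\in\mathcal C_n$ with $t=\widehat t$, $q=\widehat q$ and a common $\delta$ satisfying $n^{-r}\le\delta=O_{\mathbf P}(n^{-r})$. By (25), $\widehat t\le C\log n$. Hence (22) bounds $\Delta_1$ and $\Delta_2$.

Let $p\le1/n$, $y=\log x_G(p)$ and $y_0=\log x_F(p)$. Both points exceed $\widehat t$, beyond which the hazard rate of $F$ is at least $\alpha/2$. Also $y\le C\log(1/p)$ by Lemma 2. Thus (23) gives

$$\tfrac\alpha2|y-y_0|\le|\log(S(y)/S_G(y))|\le C\delta\log(1/p).$$

This proves (8).

Finally, let $F\in\mathcal T_\infty$ have a tail constant. Choose any $b>0$ such that $\omega=(1+b)\alpha$ differs from all the positive rates $1/a_j$ in (16). Write $\log X=T+T'$, where $T$ is the sum of the finitely many terms $a_jE_j$ with $0<1/a_j<\omega$. Then $\mathbf Ee^{\omega T'}<\infty$.

On $[0;\infty)$ the survival function of $T$ is an exponential polynomial $M_0$, and $|\mathbf P(T\ge v)-M_0(v)|\le Ce^{-\omega v}$ for all real $v$. Hence

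$$S(u)=\mathbf EM_0(u-T')+O(e^{-\omega u}).$$

The first term is an exponential polynomial. Its leading coefficient is constant, because $F$ has a tail constant. So $F\in\mathcal H_m(b)$ for some $m$. As $b$ can be arbitrarily large, the last assertion follows from (8). □

*Proof of Theorem 3.* For $G$ as in (9) we have $|S_G^{1/2}-S^{1/2}|\le\sqrt{2/n}$. Lemma 3 with $t=t^*$, $q=q^*$ and $\delta=Cn^{-r}$ gives $|\alpha_G-\alpha|\le Cn^{-r}$.

Now sample from $G$. Lemma 4, followed by Lemma 3 with both laws equal to $F$, gives $|\widehat\alpha_{n,m}-\alpha|\le Cn^{-r}\Xi^K$ on $\{\Xi\le n^\varkappa\}$. The complement contributes at most $Cn^2\mathbf P_G(\Xi>n^\varkappa)=o(1/n)$ to the MSE. The moment bounds for $\Xi$ yield (9). □

The lower bounds of [14] come from attaching a new Pareto tail at a threshold. We attach a sum of $m$ powers instead, with contact of high order.

**LEMMA 5.** *Let $F\in\mathcal T_{m+2}$, and let the density $f$ of $\log X$ be $2m-1$ times continuously differentiable near $t$. Let $\Pi$ be a real linear combination of $m$ decaying exponentials such that $\Pi^{(i)}(t)=f^{(i)}(t)$ for $0\le i\le2m-1$. Suppose that $\tau_1[\Pi],\dots,\tau_m[\Pi]$ have no zeros on $[t;\infty)$. Then a version of $f\,\mathbf 1_{(-\infty;t]}+\Pi\,\mathbf 1_{(t;\infty)}$ satisfies (2) for all $l\le m+2$.*

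*Proof of Lemma 5.* The derivatives of $f_\varepsilon$ at $t$ of order at most $2m-1$ converge to those of $\Pi$. By (17), the functions $\tau_1[\Pi],\dots,\tau_m[\Pi]$ are therefore positive on $[t;\infty)$. Also $\tau_{m+1}[\Pi]=0$, since the corresponding matrix has rank at most $m$.

Fix $T>t$. Let $\chi$ be a smooth convex function that vanishes on $(-\infty;t]$ and is positive on $(t;\infty)$. Consider the equation

$$\tau_{m+1}[g]=e^{-N\chi}\,\tau_{m+1}[f_\varepsilon],\qquad g=f_\varepsilon\ \text{ on }(-\infty;t].\tag{30}$$

The left-hand side is affine in $g^{(2m)}$, with coefficient $(-1)^m\tau_m[g]$. So (30) is a nonsingular differential equation of order $2m$ wherever $\tau_m[g]>0$.

Choose $N=N(\varepsilon)$ so that the right-hand side tends to zero in $L^1[t;T]$ as $\varepsilon\to0$. The function $\Pi$ solves the equation with zero right-hand side and the limiting initial data. By Gronwall's inequality, for small $\varepsilon$ the smooth solution $g_\varepsilon$ exists up to $T$, and $g_\varepsilon\to\Pi$ in $C^{2m-1}[t;T]$.

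Hence $\tau_l[g_\varepsilon]>0$ on $(-\infty;T]$ for $l\le m$. By (15) and (17), the right-hand side of (30) is positive, and its logarithm has negative second derivative. So $\tau_{m+1}[g_\varepsilon]>0$, and (15) gives $\tau_{m+2}[g_\varepsilon]>0$.

By the Wronskian criterion, $g_\varepsilon$ satisfies (2) for $l\le m+2$ and arguments below $T$. Let $\varepsilon\to0$. The pointwise limit is a version of the stated function and does not depend on $T$. Since $T$ is arbitrary, the lemma follows. □

*Proof of Theorem 4.* Put $m=k-2$ and $\alpha=\alpha_1$. For large $t$, let $A_j=d_je^{-\alpha_jt}$ and $\varepsilon_j=A_{m+1}/A_j$. Then $\varepsilon_j\to0$ for $j\le m$. We seek $\Pi$ in the form

$$\Pi(t+v)=\sum_{j=1}^mA_j(1+\varepsilon_jx_j)\,e^{-(\alpha_j+\varepsilon_jy_j)v}.\tag{31}$$

By (10), the matching conditions of Lemma 5 read

$$\sum_{j=1}^m\frac{(1+\varepsilon_jx_j)(\alpha_j+\varepsilon_jy_j)^i-\alpha_j^i}{\varepsilon_j}=\alpha_{m+1}^i+o(1)\qquad(0\le i\le2m-1).$$

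The left-hand sides are polynomials in the $x_j,y_j,\varepsilon_j$. In the limit $t\to\infty$, the system says that

$$\sum_{j=1}^m\big(x_jh(\alpha_j)+y_jh'(\alpha_j)\big)=h(\alpha_{m+1})$$

for every polynomial $h$ of degree at most $2m-1$. This linear system is nonsingular by Hermite interpolation. Taking $h(s)=(s-\alpha_1)\prod_{j=2}^m(s-\alpha_j)^2$ shows that its solution has $y_1>0$.

By the implicit function theorem, the matching conditions have a solution for large $t$, converging to that of the limiting system. The change in the tail index, $\theta=\varepsilon_1y_1$, therefore satisfies

$$|\theta|\asymp e^{-b\alpha t}.\tag{32}$$

By the Cauchy–Binet formula, $\pm\tau_l[\Pi]$ is a sum over $l$-element sets of terms in (31). Each summand is the product of those terms and the squared Vandermonde determinant of their exponents. Each term of (31) is negligible against the preceding one as $t\to\infty$, uniformly in $v\ge0$. So the set $\{1,\dots,l\}$ dominates, and $\tau_l[\Pi]$ has no zeros on $[t;\infty)$ for $l\le m$. By Lemma 5, attaching $\Pi$ at $t$ and normalizing gives a law $G\in\mathcal T_k$.

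Factor the first exponential out of (31) and out of (10). For $2\le j\le m$, the $j$th terms of the resulting sums differ by $O(|A_j\varepsilon_j/A_1|)=O(|\theta|)$. This holds uniformly in $v\ge0$, because $\alpha_j>\alpha_1$. The remaining terms from (10) are also $O(|\theta|)$. Hence

$$\Pi(t+v)=f(t+v)\,e^{-\theta v}\,(1+O(|\theta|))\qquad(v\ge0).\tag{33}$$

Since $f(u)\asymp e^{-\alpha u}$, relation (33) has the following consequences. The normalizing constant is $1+O(|\theta|e^{-\alpha t})$, and

$$d_{\rm H}^2(G;F)\le C\theta^2e^{-\alpha t}\le C_2e^{-(1+2b)\alpha t},\tag{34}$$

$$\log\big(S_G(t+v)/S_F(t+v)\big)=-\theta v+O(|\theta|)\qquad(v\ge0).\tag{35}$$

Choose $t$ so that the right-hand side of (34) equals $\kappa/n$. Then $|\theta|\asymp n^{-r}$ and $\alpha t=\log n/(1+2b)+O(1)$. We have $\alpha_G-\alpha_F=\theta$, and (35) gives $\log(c_G/c_F)=\theta t+O(|\theta|)$. This bounds $\Delta_1$ and $\Delta_2$ from below.

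For $p\le1/n$, put $v=\log x_F(p)-t$. Then $v\asymp\log(1/p)$ uniformly in $p$. The hazard rate of $G$ is at most $\alpha_G$, so by (35)

$$\alpha_G\,|\log(x_G(p)/x_F(p))|\ge|\log(S_G(t+v)/p)|\ge|\theta|(v-C).$$

This gives the bound for $\Delta_3$. □

*Proof of Theorem 5.* We begin with the upper bound. Let $F,G\in\mathcal T(V)$, $\alpha_F\le\alpha_G$ and $\delta=\sup|S_F-S_G|$. We show that for every $\eta\in(0;1)$

$$\alpha_G-\alpha_F\le C_\eta\,\delta^{(1-\eta)/\mu}.\tag{36}$$

We may assume $0<\delta\le1/4$. After a common shift of $\log X$, Chebyshev's inequality shows that both means are bounded. By (16), $1/\mathbf EX^s$ extends to the entire function

$$\Psi(s)=e^{-a_0s-\sigma^2s^2/2}\prod_{j\ge1}(1-a_js)e^{a_js}.$$

Since $|(1-w)e^w|\le e^{|w|^2/2}$, both $\Psi_F$ and $\Psi_G$ are bounded in modulus by $e^{C(1+|s|^2)}$.

Log-concave laws with bounded means and variances have uniformly exponential tails. Hence $\int|S_F-S_G|\le C\delta\log(1/\delta)$. The same bound holds for the difference of the characteristic functions on $[-1;1]$, and so for $|\Psi_F-\Psi_G|$ on the segment $[-i;i]$.

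Apply the two-constants theorem in a large disc slit along this segment. As the radius grows, the harmonic measure of the slit tends to one, uniformly on $[\alpha_-;\alpha_+]$. Since $\Psi_F(\alpha_F)=0$, we obtain

$$\Psi_G(\alpha_F)\le C_\eta\delta^{1-\eta}.$$

For the coefficients of $G$, put $w_j=a_j\alpha_F$, $j\ge1$. Then $w_j\le\alpha_F/\alpha_G$ and $\sum w_j^2\le V$. So at most $\mu$ of the $w_j$ exceed $\sqrt{V/(\mu+1)}<1$. For the others, $(1-w_j)e^{w_j}\ge e^{-Cw_j^2}$. Therefore

$$\Psi_G(\alpha_F)\ge C^{-1}(1-\alpha_F/\alpha_G)^\mu,$$

which proves (36).

Choose $\widehat F$ from a countable dense subset of $\mathcal T(V)$ so as to minimize, within $1/n$, the Kolmogorov distance to the empirical distribution. The estimator $\alpha_{\widehat F}$ satisfies the upper bound in (13), by (36) and the Dvoretzky–Kiefer–Wolfowitz inequality.

For the lower bound, take two monic polynomials of degree $\mu$ that have only positive roots and differ by a nonzero constant. Their least roots differ. For each set of roots $x_1,\dots,x_\mu$, let $\log X$ be a sum of independent exponential variables with rates $\alpha_-+\delta x_j$. For small $\delta$ both laws belong to $\mathcal T(V)$, and their tail indices differ by a constant multiple of $\delta$.

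The densities of $\log X$ on $(0;\infty)$ are

$$\prod_{j=1}^\mu(\alpha_-+\delta x_j)\,\frac{u^{\mu-1}e^{-\alpha_-u}}{(\mu-1)!}\,h(\delta u),\qquad h(w)=\mathbf E\exp\Big(-w\sum_jx_j\xi_j\Big),$$

where $\xi$ is uniformly distributed on the unit simplex. Symmetric polynomials of degree less than $\mu$ take the same values at both sets of roots. So the two products differ by $O(\delta^\mu)$. By Taylor's formula, the two functions $h$ differ by at most $Cw^\mu$ for $w\ge0$.

Since $h(w)\ge e^{-Cw}$, it follows that $d_{\rm H}^2\le C\delta^{2\mu}$. Take $\delta=n^{-1/(2\mu)}$ and apply (12). □
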